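# Pacing Is Enough Exploration: Dual Mirror Descent with Plain Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online revenue maximization under lower and upper bounds on several costs, when the revenue depends on an unknown parameter. Lobos, Grigas and Wen (2021) pair dual mirror descent with a generic learner and act greedily on its estimate. We ask whether the learner needs to explore, or whether the motion of the dual variables explores for it. For smooth problems with finitely many contexts, we prove that plain ridge regression gives $\tilde O(\sqrt T)$ regret and $O(\sqrt T)$ constraint violation, provided that the costs are random and the binding multipliers move the relevant features. No policy improves this regret by more than logarithmic factors. Lower bounds on cost help even when they are vacuous: deleting one that every decision satisfies can make the regret linear.

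## 1 Introduction

We consider an agent who sees a context in each of $T$ periods, makes a decision, earns a noisy revenue and incurs $K$ costs. Each total cost should end between a lower and an upper bound. An example is an advertiser who chooses spending levels for customer segments whose response curves are unknown. The algorithm of Lobos et al. (2021) prices the costs with dual variables and treats the current parameter estimate as correct. Greedy rules of this kind can settle on decisions that never reveal their own error.

The dual variables, however, never settle. With the usual step-size $\eta=T^{-1/2}$, a binding multiplier fluctuates on the scale $\sqrt\eta=T^{-1/4}$, which is the size of the perturbations that rate-optimal pricing policies add on purpose. Does pacing therefore supply all the exploration that is needed? There are three obstacles: *(i)* the multipliers receive fresh randomness of size only $\eta$ per period, so its total variance is $O(1)$; *(ii)* the estimate is refitted every period and can cancel their motion; and *(iii)* a wrong estimate can make every constraint look slack, which keeps the multipliers near zero.

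### 1.1 Contributions

1. We prove that the algorithm, with the Euclidean reference function and ridge regression, has regret $\tilde O(\eta T+1/\eta)$ under an excitation condition on the problem data. Decisions may be vectors and features may be nonlinear. The algorithm uses no optimism, randomization, forced sampling or batching.
2. We show that the resulting $\sqrt T$ rate is optimal among all policies under the same assumptions.
3. We show that the regret can become linear if the costs lose their randomness, or if a vacuous lower bound is deleted.

### 1.2 Related Work

Dual mirror descent for online allocation is due to Balseiro et al. (2020). Two-sided and general constraints with known revenues are treated by Zhang et al. (2021) and Chiefari et al. (2026). With unknown revenues, $\tilde O(\sqrt T)$ regret is obtained by optimism (Agrawal and Devanur, 2016) or randomized exploration (Slivkins et al., 2023).

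Theorem 1 of Lobos et al. (2021) bounds the regret by $O(\eta T+1/\eta)$ plus a term involving only errors in the costs. For known costs it would give $O(\sqrt T)$ regret with any learner. As stated in the arXiv version, it omits a term for errors in the revenue, and Proposition 3(c) below is a counterexample. The missing term is the sum of the losses $\ell_t$ of Section 3.2. Our main task is to bound it.

The failure of greedy least squares goes back to Lai and Robbins (1982). Remedies in pricing enforce dispersion (den Boer and Zwart, 2014; Keskin and Zeevi, 2014). Greedy rules succeed when the contexts are diverse (Kannan et al., 2018; Bastani et al., 2021) or the instance is self-identifiable (Slivkins et al., 2025). The closest idea is the *endogenous learning* of den Boer and Zwart (2015). There, optimal prices vary with inventory over repeated short seasons, and a slightly modified greedy policy has regret $O(\log^2T)$.

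In those results the problem itself supplies the information. In ours, the optimal stationary policy may reveal nothing about the relevant parameter, and the information comes from the errors of the dual method. To our knowledge, no optimal regret guarantee was known for this mechanism.

Our tools include drift bounds in the style of Hajek (1982) and a discrete form of Tanaka's local time formula. For the concentration of multipliers, see also Huang and Neely (2011).

### 1.3 Notation

We write $|\cdot|$ for Euclidean and operator norms, $\|v\|_V^2=v^\top Vv$, and $L=\log T$. For a function $y$ of the context, $\|y\|^2=\mathbb E_w|y(w)|^2$. The positive constants $C$ and $c_0$ depend on the instance and may change from line to line. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $|A|\le CL^CB$. Throughout, $T$ is sufficiently large.

## 2 Preliminaries and Algorithm

Contexts $w^t$ are i.i.d. from an unknown distribution $\mathcal P$ with finite support $\mathcal W$. In particular, $\max_w|y(w)|\le C\|y\|$. Decisions lie in a compact convex set $\mathcal Z\subset\mathbb R^d$. The cost function $c(z,w)\in\mathbb R^K$ is known, and the revenue is
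$$f(z;\theta^*,w)=f_0(z,w)+(\theta^*)^\top\phi(z,w),$$
with $f_0$ and $\phi$ known and $\theta^*\in\mathbb R^p$ unknown. The total of cost $k$ should lie in $[T\alpha_kb_k,\,Tb_k]$, where $b_k>0$ and $\alpha_k\in[-1,1)$. Let $\bar C$ bound every $|c_k|$.

### 2.1 Learning Dynamics and Regret Definition

The agent observes $f^t=f(z^t;\theta^*,w^t)+\xi_t$. Given the past and $w^t$, the noise $\xi_t$ has mean zero, is bounded by $C$, and has variance at least $c_0$. The agent knows a point $\theta^1$ and a radius $\rho>0$ with $|\theta^1-\theta^*|\le\rho$. This radius need not be small. Let $\Theta$ be the ball of radius $3\rho$ about $\theta^1$.

Regret is $\mathrm{OPT}(\mathcal P)$ minus expected revenue, where $\mathrm{OPT}(\mathcal P)$ is the benchmark of Lobos et al. To define it, blend each period's revenue and cost functions with their means, giving the means weight $\gamma$. Then maximize the expected hindsight optimum over $\gamma\in[0,1]$.

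### 2.2 Dual Problem and Algorithm

Set $\pi_k(\lambda)=b_k$ if $\lambda_k\ge0$, and $\pi_k(\lambda)=\alpha_kb_k$ otherwise. The penalty $\lambda^\top\pi(\lambda)$ is convex and has subgradient $\pi(\lambda)$. Let $z(\lambda;\theta,w)$ maximize the Lagrangian $f(z;\theta,w)-\lambda^\top c(z,w)$, and define
$$D(\lambda;\theta)=\mathbb E_w\max_{z\in\mathcal Z}\{f(z;\theta,w)-\lambda^\top c(z,w)\}+\lambda^\top\pi(\lambda).$$
Proposition 1 of Lobos et al. states that $\mathrm{OPT}(\mathcal P)\le TD(\lambda;\theta^*)$ for every $\lambda$. The following is their Algorithm 2 with ridge regression as the learner.

**Algorithm 1.** Start from $\theta^1$ and $\lambda^1$. For $t=1,\dots,T$:

1. Let $\theta^t$ be the Euclidean projection onto $\Theta$ of
$$\hat\theta^t=\arg\min_\theta\ L^2|\theta-\theta^1|^2+\sum_{s<t}\big(f^s-f(z^s;\theta,w^s)\big)^2.$$
2. Observe $w^t$, play $z^t=z(\lambda^t;\theta^t,w^t)$, and observe $f^t$.
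3. Stop if some remaining upper budget is below $\bar C$.
4. Set $\lambda^{t+1}=\lambda^t+\eta\,\big(c(z^t,w^t)-\pi(\lambda^t)\big)$.

## 3 Regret Bound and Related Results

### 3.1 Regret Bound

Given $(\theta,\lambda,w)$, evaluate the following at $z(\lambda;\theta,w)$: the feature vector $x=\phi$, its $p\times d$ Jacobian $\Psi$, the $d\times K$ matrix $\nabla c$, and the negative Hessian $H$ of the Lagrangian. Let $m(\theta,\lambda)=\mathbb E_w\,c(z(\lambda;\theta,w),w)$.

**Assumption 3.1 (Regularity).** The functions $f_0,\phi,c$ are $C^4$ in $z$. There is $R>0$ such that, for all $\theta\in\Theta$ and $|\lambda|\le R$:

1. for each $w$, the Lagrangian has negative definite Hessian on $\mathcal Z$ and an interior maximizer;
2. $\mathbb E_w[\nabla c^\top\nabla c]\succ0$;
3. $D(\lambda;\theta)>D(0;\theta)$ if $|\lambda|=R$.

A Slater condition implies the third item for all large $R$. Differentiating the first-order condition gives, for some $\kappa>0$,
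$$\partial_\theta x=\Psi H^{-1}\Psi^\top,\qquad \partial_\lambda x=-\Psi H^{-1}\nabla c,\qquad \partial_\lambda m\preceq-\kappa I. \tag{1}$$
Hence $D(\cdot;\theta)$ has a unique minimizer $\lambda(\theta)$, and $|\lambda(\theta)|<R$. At this minimizer $\alpha_kb_k\le m_k\le b_k$, with $m_k=\pi_k$ whenever $\lambda_k(\theta)\ne0$. Let $\lambda^*=\lambda(\theta^*)$, and let $\mathcal B=\{k:\lambda_k^*\ne0\}$ be the set of binding constraints.

**Assumption 3.2 (Strict Complementarity).** For $k\notin\mathcal B$, we have $\alpha_kb_k<m_k(\theta^*,\lambda^*)<b_k$.

**Assumption 3.3 (Excitation).** For all $\theta\in\Theta$:

1. the covariance matrix of $c(z(\lambda;\theta,w),w)$ is positive definite whenever $|\lambda|\le R$;
2. at $(\theta,\lambda(\theta))$, every $v\in\mathbb R^p$ satisfies $\|\Psi^\top v\|^2\le C\sum_{k\in\mathcal B}\|v^\top\partial_{\lambda_k}x\|^2$.

The second item says that any parameter direction that affects marginal revenue can be detected by moving the binding multipliers. It allows $\mathbb E_w[xx^\top]$ to be singular. The constraints in $\mathcal B$ need not bind under any parameter other than $\theta^*$.

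**Theorem 1.** *Suppose that Assumptions 3.1–3.3 hold, $|\lambda^1|\le R/2$, and $T^{-1}\le\eta\le T^{-1/4}$. Then Algorithm 1 satisfies*
$$\mathrm{Regret}\ \le\ TD(\lambda^*;\theta^*)-\mathbb E[\text{revenue}]\ \le\ C(\log T)^C\Big(\eta T+\frac1\eta\Big).$$
*In particular, $\eta=T^{-1/2}$ gives regret at most $\tilde O(\sqrt T)$.*

The constants depend on $\theta^*$ only through $\mathcal B$, a lower bound on $\min_{k\in\mathcal B}|\lambda_k^*|$, and a lower bound on the slacks in Assumption 3.2. We have not optimized them, and the power of the logarithm grows with $K$. Unknown costs and infinite context sets are not covered.

The second item of Assumption 3.3 has a sufficient condition that does not involve the features.

**Proposition 1.** *Under Assumption 3.1, item 2 of Assumption 3.3 holds if the gradients $\nabla c_k(z,w)$, $k\in\mathcal B$, span $\mathbb R^d$ for every $z$ and $w$.*

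For a scalar decision, it suffices that in each context some binding cost has a nonvanishing derivative.

### 3.2 Proof Sketch and Cost Feasibility

Up to $O(\eta T+1/\eta)$, the regret is bounded by the expected sum of
$$\ell_t=\max_z\{f(z;\theta^*,w^t)-(\lambda^t)^\top c(z,w^t)\}-\{f(z^t;\theta^*,w^t)-(\lambda^t)^\top c(z^t,w^t)\}.$$
We cut time into polylogarithmically many segments, on each of which the uncertainty $a$ about marginal revenue is nearly constant. A period costs about $a$, so we must show that a segment lasts at most about $1/(a\eta)$ periods.

In a long segment, the poorly estimated part of the features must stay near zero. This part is almost a martingale. The multipliers push it off zero, and least squares then moves it with noise proportional to its own size. A local time inequality limits how long such a process can stay near zero. Multipliers that look slack are not martingales, but they chatter around zero because $\pi$ jumps there. We show that this chatter suffices to correct a badly wrong estimate.

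**Proposition 2.** *Under the conditions of Theorem 1, the upper bounds always hold. With probability $1-O(1/T)$, every lower bound is violated by at most $C/\eta$.*

## 4 Examples

In both examples $K=d=1$ and $\alpha=0$. The noise has density $\cos^2(\pi\xi/2)$ on $[-1,1]$.

**Example A.** Let $w=(s,o)$ be uniform on $\{\pm1\}\times\{3/2,5/2\}$, and set
$$f=\theta_1+\theta_2\,s(1+z)-z^2/2,\qquad c=z+o,\qquad b=1,\qquad \mathcal Z=[-7,7].$$
Take $\theta^1=(2,0)$, $\rho=1$, and $\theta^*=(2,q)$ with $q\in[0,1]$. Here $z(\lambda;\theta,w)=\theta_2s-\lambda$ and $\lambda^*=1$. All assumptions hold with $R=3$, uniformly in $q$.

**Example B.** Let $w$ be uniform on $\{19,20\}$, and set
$$f=\theta z-z^2/2,\qquad c=z+w,\qquad b=20,\qquad \mathcal Z=[-18,18].$$
Take $\theta^1=-1$, $\rho=2$, $\theta^*=1$ and $\lambda^1=0$. Here $z(\lambda;\theta,w)=\theta-\lambda$ and $\lambda^*=1/2$. All assumptions hold with $R=10$. Every cost is positive, so the lower bound is vacuous.

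Theorem 1 gives regret $\tilde O(\sqrt T)$ in both examples.

**Proposition 3.**

*(a) In Example A, consider any policy with expected total cost at most $Tb$, even one that may skip periods. For some $q\in[0,1]$, its regret is at least $\sqrt T/128-1$.*

*(b) In Example A, take $q=1$ and $\lambda^1=1$, and replace $o$ by its mean. Then Algorithm 1 has regret at least $T/2-1$.*

*(c) In Example B, delete the lower bound, so that the update of Lobos et al. becomes $\lambda^{t+1}=[\lambda^t+\eta(c-b)]_+$. Then the regret is at least $3T/8$.*

Part (a) follows the uninformative-price argument of Broder and Rusmevichientong (2012). The trap in (c) resembles that of Harrison et al. (2012).

## 5 Proofs

### 5.1 Proof of Proposition 1

The vectors $H^{-1}\nabla c_k$, $k\in\mathcal B$, span $\mathbb R^d$. By compactness, $|e|^2\le C\sum_{k\in\mathcal B}(e^\top H^{-1}\nabla c_k)^2$ for all $e\in\mathbb R^d$. Take $e=\Psi^\top v$, use (1), and average over $w$. ∎

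### 5.2 Intermediate Results

In this subsection we run the algorithm without Step 3. Let $\mathcal F_t$ be the history before $w^t$ is drawn, and $\mathbb E_t$ the corresponding conditional expectation. Let $x_t(\cdot)$ be the feature function at $(\theta^t,\lambda^t)$, and put
$$V_t=L^2I+\sum_{s<t}x_s(w^s)x_s(w^s)^\top,\qquad \gamma_t=\|x_t(w^t)\|^2_{V_t^{-1}},\qquad k_t=\frac{V_t^{-1}x_t(w^t)}{1+\gamma_t}.$$
Since $\gamma_t\le1$ and $\det V_{t+1}=(1+\gamma_t)\det V_t$, we have $\sum_t\gamma_t\le CL$. Write
$$\lambda^{t+1}-\lambda^t=\eta(\mu_t+\nu_t),\qquad \mu_t=m(\theta^t,\lambda^t)-\pi(\lambda^t).$$
Both $\mu_t$ and $\nu_t$ are bounded, and $\mathbb E_t\nu_t=0$.

Call the processes $\pm\lambda_k^t$, $|\lambda^t|$ and $(|\lambda^t-\lambda(\theta^s)|)_{t\ge s}$, for $k\le K$ and $s\le T$, the *test processes*. Consider the inequalities
$$\|\hat\theta^t-\theta^*\|_{V_t}\le2\rho L,\qquad \sum_{s<t}\mathbb E_s\gamma_s\le L^2,\qquad \Big|\sum_{i=t'}^{t-1}(r_{i+1}-\mathbb E_ir_{i+1})\Big|\le\eta L\sqrt{t-t'}, \tag{2}$$
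the last for every test process $r$ and every $t'<t$ at which it is defined. Let $T^*$ be the first $t$ at which some left side exceeds three quarters of its right side, capped at $T+1$. One-step changes are at most $C$, $1$ and $C\eta$, respectively, so (2) holds for all $t\le T^*$.

In particular, $\theta^t=\hat\theta^t$ for $t\le T^*$. For $t<T^*$, recursive least squares therefore gives
$$\theta^{t+1}-\theta^t=k_t\xi_t-k_t\,x_t(w^t)^\top(\theta^t-\theta^*). \tag{3}$$
In the $V_t$-norm, $k_t$ has size at most $\sqrt{\gamma_t}$ and the last term has size $\tilde O(\gamma_t)$.

**Proposition 4.** $\mathbb P(T^*\le T)=O(1/T)$.

*Proof.* Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability $1-1/T$ and for all $t$,
$$\Big\|\sum_{s<t}x_s(w^s)\xi_s\Big\|^2_{V_t^{-1}}\le C\log\frac{T\det V_t}{\det V_1}.$$
On that event the first left side in (2) is at most $\rho L+C\sqrt L$. For the second, $\exp\sum_s(\frac12\mathbb E_s\gamma_s-\gamma_s)$ is a supermartingale, because $e^{-\gamma}\le1-\gamma/2$ on $[0,1]$. Hence $\sum_s\mathbb E_s\gamma_s\le CL$ with probability $1-1/T$. For the third, Azuma's inequality bounds each of $O(T^3)$ failure probabilities by $2e^{-c_0L^2}$. ∎

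**Proposition 5.** *Let $r$ be a test process, $s\le t\le T^*$, and $\delta>0$. Suppose that $\mathbb E_ir_{i+1}\le r_i-\eta\delta$ for every $i\in[s,t)$ with $r_i>\bar r$. Then*
$$r_t\le\max\{\bar r+C\eta,\ r_s-\eta\delta(t-s)/2\}+\eta L^2/(2\delta).$$
*Moreover, $|\lambda^t|\le R$ for all $t\le T^*$.*

*Proof.* Sum the increments from just after the last $i\in[s,t)$ with $r_i\le\bar r$, or from $s$ if there is none. Then use (2) and $L\sqrt n-\delta n/2\le L^2/(2\delta)$.

For the last claim, compactness gives $R'\in(R/2,R)$ such that $D(\lambda;\theta)\ge D(0;\theta)+c_0$ whenever $R'\le|\lambda|\le R$. Since $-\mu_i$ is a subgradient of $D(\cdot;\theta^i)$ at $\lambda^i$, we have $(\lambda^i)^\top\mu_i\le-c_0$ in that range. The inequality
$$|v+e|\le|v|+v^\top e/|v|+|e|^2/(2|v|) \tag{4}$$
shows that $|\lambda^i|$ has drift at most $-c_0\eta$ there. Induction on $t$ and the first claim give $|\lambda^t|\le R'+o(1)$. ∎

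Fix a large integer $j$, and put
$$\vartheta=L^{-3j},\qquad \Delta=\vartheta^{K+2}.$$
In the rest of this subsection, the constants and exponents hidden by $\lesssim$ do not depend on $j$. We may therefore choose $j$ so that every quantity below that is $\lesssim L^{-j/2}$ tends to zero.

Divide $[1,T^*)$ into consecutive *segments* $[\sigma,\tau)$. Given $\sigma$, the endpoint $\tau$ is the first $t>\sigma$ at which
$$\|\theta^t-\theta^\sigma\|_{V_\sigma}>\Delta,\qquad\text{or}\qquad \sum_{\sigma\le s<t}\gamma_s>\Delta,\qquad\text{or}\qquad t=T^*.$$
Since $V_{t+1}\preceq(1+\gamma_t)V_t$, we have $V_\sigma\preceq V_t\preceq e^\Delta V_\sigma$ on a segment.

**Proposition 6.** *The expected number of segments is $\tilde O(\Delta^{-2})$.*

*Proof.* At most $CL/\Delta$ segments end by the second rule. If a segment ends by the first, then one of the two terms in (3), summed over the segment, has $V_\sigma$-norm at least $\Delta/2$. For the drift term, these norms add up to $\tilde O(1)$ over all segments. For the martingale term, orthogonality bounds the expected sum of their squares by $C\,\mathbb E\sum_t\gamma_t\le CL$. ∎

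**Proposition 7.** *Every segment satisfies*
$$\mathbb E_\sigma\sum_{\sigma\le t<\tau}\ell_t\lesssim\Delta^{-2}\big(1/\eta+\eta\,\mathbb E_\sigma[\tau-\sigma]\big).$$

*Proof.* All expectations are conditional on $\mathcal F_\sigma$. Replace $\phi$ by $V_\sigma^{-1/2}\phi$ and $\theta$ by $V_\sigma^{1/2}\theta$, so that $V_\sigma=I$. This preserves the Lagrangian, Assumption 3.3, and the upper bounds on the derivatives of $\phi$. By (2), $|\theta^t-\theta^*|\lesssim1$.

A superscript $\circ$ denotes evaluation at $\theta^\circ=\theta^\sigma$, $\lambda^\circ=\lambda(\theta^\sigma)$ and $V=I$. Define
$$M(\theta,\lambda)=\mathbb E_w[\Psi H^{-1}\Psi^\top],\qquad a=\max\{|M^\circ|,\ \eta/\Delta^2\}.$$
Then $|\Psi^\circ(w)|\le C\sqrt a$ for every $w$. Also $a\le1$, because the ridge penalty gives $|M^\circ|\le C/L^2$.

**Step 1. Reduction to the length of the segment.** The gradient of the $(\theta,\lambda)$-Lagrangian at $z^\circ(w)$ is $(\Psi^\circ)^\top(\theta-\theta^\circ)-\nabla c^\circ(\lambda-\lambda^\circ)$. Strong concavity gives
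$$|z(\lambda;\theta,w)-z^\circ(w)|\le C\big(\sqrt a\,|\theta-\theta^\circ|+|\lambda-\lambda^\circ|\big). \tag{5}$$
Let $g$ be any subgradient of the penalty at $\lambda$. Since $m^\circ$ is a subgradient at $\lambda^\circ$, monotonicity of subgradients, (1) and (5) give
$$(\lambda-\lambda^\circ)^\top(m(\theta,\lambda)-g)\le-\kappa|\lambda-\lambda^\circ|^2+C\sqrt a\,|\theta-\theta^\circ|\,|\lambda-\lambda^\circ|. \tag{6}$$

Take any $\delta\ge\Delta\sqrt a$, and note that $\Delta\sqrt a\ge\sqrt\eta$. By (4) and (6), $|\lambda^i-\lambda^\circ|$ has drift at most $-\eta\delta$ whenever it exceeds $C\delta$. Proposition 5 with $\delta=\max\{\Delta\sqrt a,\ 4R/(\eta(t-\sigma))\}$ yields
$$|\lambda^t-\lambda^\circ|\lesssim\Delta\sqrt a+\min\Big\{1,\frac1{\eta(t-\sigma)}\Big\},\qquad \sigma\le t\le\tau. \tag{7}$$
Strong concavity and (5) also give $\ell_t\le C|\Psi_t(w^t)^\top(\theta^t-\theta^*)|^2\lesssim a+|\lambda^t-\lambda^\circ|^2$. The segment's total loss is therefore $\lesssim1/\eta+a(\tau-\sigma)$. This proves the claim if $a=\eta/\Delta^2$.

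Assume from now on that $a=|M^\circ|$, and put
$$n_0=\Big\lceil\frac{4(R+1)}{a\Delta\eta}\Big\rceil,\qquad \sigma'=\sigma+2n_0,\qquad n=\mathbb E(\tau-\sigma')_+.$$
As $an_0\le C/(\Delta\eta)$, it remains to prove
$$an\lesssim\Delta^{-2}/\eta. \tag{8}$$
Below, sums and counts run over $t\in[\sigma',\tau)$, and pathwise statements concern the event $\tau>\sigma'$.

**Step 2. Rescaling.** Define
$$u=(\theta,\ \lambda/\sqrt a,\ V),\qquad h=\eta/\sqrt a\le\Delta\sqrt\eta,\qquad y(u)=x/a,\qquad A(u)=MV^{-1}/a.$$
Consider points $u$ within a small constant distance of $u^\circ$, with $\theta\in\Theta$ and $|\lambda|\le R$. On this convex set, $y$, $A$ and $m/\sqrt a$ have first and second derivatives bounded by $C$.

To see this, write $z=z^\circ+\sqrt a\,\zeta$. By (5), $\zeta$ and $\Psi/\sqrt a$ are bounded. Divide the first-order condition by $\sqrt a$. Its derivatives in $\zeta$, $\theta$ and $\lambda/\sqrt a$ are then $-H$, $\Psi^\top/\sqrt a$ and $-\nabla c$, and its second derivatives are bounded. Implicit differentiation bounds two derivatives of $\zeta(u)$. The claim follows from the chain rule, since $\partial_\zeta y=\Psi/\sqrt a$ and $\partial_\zeta(\Psi/\sqrt a)=\nabla^2\phi$.

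By (7), $|u_t-u^\circ|\lesssim\Delta$ on $[\sigma+n_0,\tau)$. By (2), some $s\in[\sigma+n_0,\sigma')$ has $\|x_s\|^2\lesssim1/n_0\le a^2\Delta^2$. Hence $\|y(u)\|\lesssim\Delta$ whenever $|u-u^\circ|\lesssim\Delta$. With $\omega_t=\|y(u_t)\|$, we obtain
$$\omega_t\lesssim\Delta,\qquad a^2\sum\omega_t^2\lesssim1,\qquad |k_t|\le Ca\omega_t, \tag{9}$$
$$u_{t+1}-u_t=\big(k_t\xi_t,\ h(\mu_t+\nu_t),\ 0\big)+\tilde O(a^2\omega_t^2). \tag{10}$$
In particular, $|u_\tau-u^\circ|\lesssim\Delta$ as well.

**Step 3. Separating the slack multipliers.** Let $s_k=\min\{b_k-m_k^\circ,\ m_k^\circ-\alpha_kb_k\}\ge0$. We choose a threshold $\delta\in[\Delta/\vartheta,1]$, put $\mathcal S=\{k:s_k>\delta\}$, and let $\mathcal A$ be the complement of $\mathcal S$.

- If $a>L^{-j}$, one of the intervals $(\vartheta^{i+1},\vartheta^i]$, $1\le i\le K+1$, contains no $s_k$. Take $\delta=\vartheta^i$. Then $s_k\le\vartheta\delta$ for $k\in\mathcal A$.
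- If $a\le L^{-j}$, apply (6) at $(\theta^*,\lambda^*)$ with $g=m(\theta^*,\lambda^*)$, and then (5). This gives $|\lambda^*-\lambda^\circ|+|m(\theta^*,\lambda^*)-m^\circ|\lesssim\sqrt a$, which tends to zero. By Assumption 3.2, a small constant $\delta$ gives $\mathcal A=\mathcal B$.

On $[\sigma+n_0,\tau)$ we have $|m(\theta^t,\lambda^t)-m^\circ|\lesssim\Delta\sqrt a$. For $k\in\mathcal S$, it follows that $\mu_{t,k}\le-\delta/2$ when $\lambda_k^t>0$, and $\mu_{t,k}\ge\delta/2$ when $\lambda_k^t<0$. Proposition 5 gives $|\lambda_{\mathcal S}^t|\lesssim\eta/\delta$ on $[\sigma',\tau]$.

Let $\bar u_t$ be $u_t$ with $\lambda_{\mathcal S}$ set to zero. Since $\lambda^\circ_{\mathcal S}=0$, we still have $|\bar u_t-u^\circ|\lesssim\Delta$. Moreover, $|u_t-\bar u_t|\le\Lambda$ for a number $\Lambda$ with $h\le\Lambda\lesssim h/\delta$.

We next bound the drift of the other multipliers. Put $g_t=h+|\mu_{t,\mathcal A}|$.

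Suppose that $a>L^{-j}$. If $b_k-m_k^\circ\le\vartheta\delta$, then $\mu_{t,k}\ge-\tilde O(\vartheta\delta)$, and so $|\mu_{t,k}|\le\mu_{t,k}+\tilde O(\vartheta\delta)$. Optional stopping and $|\lambda^t|\le R$ give $|\mathbb E\sum\mu_{t,k}|\le2R/\eta$. A nearly tight lower bound is symmetric. As $h\le\Delta\le\vartheta\delta$,
$$\mathbb E\sum g_t\lesssim1/\eta+\vartheta\delta n\qquad(a>L^{-j}). \tag{11}$$

Suppose that $a\le L^{-j}$. Then $\lambda^t_{\mathcal B}$ and $\lambda^\circ_{\mathcal B}$ have the signs of $\lambda^*_{\mathcal B}$, so $\pi_{\mathcal B}(\lambda^t)=m^\circ_{\mathcal B}$. The vector $\bar\mu_t=m_{\mathcal B}(\bar u_t)-m^\circ_{\mathcal B}$ satisfies $|\bar\mu_t|\lesssim\Delta\sqrt a$ and $|\bar\mu_t-\mu_{t,\mathcal B}|\lesssim\eta$. Taylor's formula and (10) give
$$\mathbb E_t[\bar\mu_{t+1}-\bar\mu_t]=\eta\,(\partial_{\lambda_{\mathcal B}}m_{\mathcal B})\,\bar\mu_t+\tilde O\big(\sqrt a\,(a^2\omega_t^2+h^2)\big),$$
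and $|\bar\mu_{t+1}-\bar\mu_t|^2\lesssim a^3\omega_t^2+\eta^2$. By (1),
$$\mathbb E_t|\bar\mu_{t+1}|^2\le(1-2\kappa\eta)|\bar\mu_t|^2+\tilde O(a^3\omega_t^2+\eta^2).$$
Summing, and using (9) and $h^2\le\eta$, we find
$$g_t\lesssim\Delta,\qquad \mathbb E\sum g_t^2\lesssim a/\eta+\eta n\qquad(a\le L^{-j}). \tag{12}$$

**Step 4. The poorly estimated features.** The matrix $A^\circ$ is symmetric and positive semidefinite, with norm one. Some $s\in[1/2,1)$ is at distance at least $1/(4p)$ from its spectrum. For $A$ near $A^\circ$, let $\Pi$ be the spectral projection obtained by integrating the resolvent of $A$ over the circle with diameter $[s,2]$. The resolvent is bounded on this circle, so $\Pi$ has bounded first and second derivatives in $u$. The projection commutes with $A$. Comparison with $A^\circ$ gives $|A\Pi v|\ge|\Pi v|/4$ for every $v$.

Let $\Pi_t=\Pi(\bar u_t)$, and define two functions of the context:
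$$X_t=\Pi_t\,y(u_t),\qquad Y_t=\Pi_t\,y(\bar u_t).$$
They satisfy $\|X_t-Y_t\|\le C\Lambda$. Write $\partial_k$ for the derivative in $\lambda_k/\sqrt a$. By (10),
$$Y_{t+1}-Y_t=\Xi_t+Q_t,\qquad \Xi_t=U_t\xi_t+U_t',\qquad \|Q_t\|\lesssim a^2\omega_t^2+hg_t, \tag{13}$$
where
$$U_t=\partial_\theta(\Pi y)(\bar u_t)\,k_t,\qquad U_t'=h\sum_{k\in\mathcal A}\partial_k(\Pi y)(\bar u_t)\,\nu_{t,k}.$$
Thus $\mathbb E_t\Xi_t=0$. Let $N_t$ be the maximum of $\|U_t\|+\|U_t'\|$ over the possible values of $w^t$. It is $\mathcal F_t$-measurable. We establish two lower bounds on the noise.

*Noise from least squares.* The product rule gives
$$\|U_t-\Pi_t\,\partial_\theta y(\bar u_t)\,k_t\|\le Ca\omega_t(\omega_t+\Lambda).$$
By (1), the average of $\Pi_t\,\partial_\theta y(\bar u_t)\,k_t$ over its argument $w$ is
$$\Pi_t\,\frac{M(\bar u_t)}a\,k_t=\frac{a\,A(\bar u_t)\,X_t(w^t)}{1+\gamma_t}.$$
This vector has norm at least $a|X_t(w^t)|/8$. Maximizing over $w^t$,
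$$\|X_t\|\le CN_t/a+C\omega_t(\omega_t+\Lambda). \tag{14}$$

*Noise from the multipliers.* Let $v$ be a unit top eigenvector of $A^\circ$. Then $v^\top\Pi^\circ=v^\top$ and $\|(\Psi^\circ)^\top v\|^2\ge c_0a$. Item 2 of Assumption 3.3 gives $\sum_{k\in\mathcal B}\|\Pi^\circ\partial_ky(u^\circ)\|^2\ge c_0$. This bound survives perturbations of size $\tilde O(\Delta)$, including the term $(\partial_k\Pi)y$. Item 1 now gives
$$\mathbb E_t\Big\|\sum_{k\le K}\Pi_t\,\partial_ky(u_t)\,(\mu_{t,k}+\nu_{t,k})\Big\|^2\ge c_0, \tag{15}$$
$$\mathbb E_t\|U_t'\|^2\ge c_0h^2\qquad\text{if }\mathcal A=\mathcal B. \tag{16}$$

**Step 5. A local time inequality.** We claim that, for $\varepsilon\ge\Lambda$ and $0<\beta\le a\varepsilon$,
$$\mathbb E\,\#\{t:N_t\ge\beta\}\lesssim\frac{\varepsilon}{\beta^2}\Big(1+h\,\mathbb E\sum g_t\Big). \tag{17}$$

Let $F(Y)=\|Y\|-\varepsilon\log(1+\|Y\|/\varepsilon)$. This function is nonnegative and 1-Lipschitz, and its Hessian is at least $\varepsilon(\|Y\|+\varepsilon)^{-2}I$. Hence
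$$\Gamma_t:=F(Y_t+\Xi_t)-F(Y_t)-\langle\nabla F(Y_t),\Xi_t\rangle\ \ge\ \frac\varepsilon8\min\Big\{1,\frac{\|\Xi_t\|^2}{(\|Y_t\|+\varepsilon)^2}\Big\}.$$
Telescoping $F(Y_t)$, and using (9), (13) and $\|Y_\tau\|\le1$, gives
$$\mathbb E\sum\Gamma_t\lesssim1+h\,\mathbb E\sum g_t.$$

With conditional probability at least $c_0$, the context $w^t$ attains the maximum defining $N_t$. Given that context, $\|\Xi_t\|^2$ has mean at least $c_0N_t^2$ and is at most $CN_t^2$. Thus $\|\Xi_t\|\ge c_0N_t$ with conditional probability at least $c_0$.

If $\omega_t^2\le\varepsilon$, then (14) gives $\|Y_t\|\le C(N_t/a+\varepsilon)$. If also $N_t\ge\beta$, it follows that
$$\mathbb E_t\Gamma_t\ge c_0\varepsilon\min\{a^2,\beta^2/\varepsilon^2\}=c_0\beta^2/\varepsilon.$$
By (9), the number of periods with $\omega_t^2>\varepsilon$ is $\lesssim1/(a^2\varepsilon)\le\varepsilon/\beta^2$. This proves (17).

**Step 6. Proof of (8).** We distinguish three ranges of $a$.

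*Large uncertainty: $a>L^{-j}$.* Expanding $X_t$ by (10) gives
$$X_{t+1}-X_t=U_t\xi_t+h\sum_{k\le K}\Pi_t\,\partial_ky(u_t)\,(\mu_{t,k}+\nu_{t,k})+\tilde O(\omega_t^2+\Lambda^2).$$
Here we used $|\Pi_{t+1}-\Pi_t|+\omega_{t+1}\le C(\omega_t+h)$. By (15), the middle term has norm at least $c_0h$ with conditional probability at least $c_0$. When this occurs and $t+1<\tau$, applying (14) at $t$ and $t+1$ gives
$$c_0h\le C(N_t+N_{t+1})/a+\tilde O(\omega_t^2+\Lambda^2).$$
The term $\Lambda^2$ is smaller than $h$ by a power of $T$. By (9), the error term therefore exceeds half of the left side in at most $\tilde O(1/(a^2h))$ periods. Consequently,
$$n\lesssim1/(a^2h)+\mathbb E\,\#\{t:N_t\ge c_0ah\}.$$
Apply (17) with $\varepsilon=\Lambda$ and $\beta=c_0ah$, and then (11). The result is $a^2\delta n\lesssim1/\eta+\vartheta\delta n$. Since $\vartheta\le L^{-j}a^2$, the last term can be absorbed on the left. Hence $an\lesssim1/(a\delta\eta)\le1/(\Delta\eta)$.

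*Intermediate uncertainty: $L^j\sqrt\eta<a\le L^{-j}$.* Now $\Lambda\lesssim h$, and (16) gives $N_t\ge c_0h$ in every period. Apply (17) with $\varepsilon=\Lambda/a$ and $\beta=c_0h$. By (12) and Cauchy–Schwarz,
$$an\lesssim1/h+\mathbb E\sum g_t\lesssim1/\eta+\sqrt{an/\eta}+\sqrt\eta\,n.$$
The last term can be absorbed, and so $an\lesssim1/\eta$.

*Small uncertainty: $a\le L^j\sqrt\eta$.* Again $a\le L^{-j}$. By (13) and (16),
$$\mathbb E_t\|Y_{t+1}\|^2-\|Y_t\|^2\ge c_0h^2-\mathbb E_t\big[2\|Y_t\|\|Q_t\|+\|Q_t\|^2\big].$$
Since $\|Y_t\|\lesssim\omega_t+h$ and $g_t\lesssim\Delta$, the subtracted term is $\tilde O(a^2\omega_t^2+h\omega_tg_t+\Delta h^2)$. Absorb $\Delta h^2$ and sum over $t$. By (9), (12) and Cauchy–Schwarz,
$$h^2n\lesssim1+\frac ha\sqrt{a/\eta+\eta n}.$$
Multiplying by $a/h^2$ gives $an\lesssim a^2/\eta^2+a/\eta^{3/2}+\sqrt{an/\eta}$. Hence $an\lesssim L^{2j}/\eta$.

Thus (8) holds in all three ranges. ∎

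### 5.3 Proof of Theorem 1 and Proposition 2

First omit Step 3 of the algorithm. Since $z^t$ maximizes the $\theta^t$-Lagrangian, we always have $\ell_t\le2\max_{z,w}|(\theta^t-\theta^*)^\top\phi(z,w)|\le C$. By Proposition 4, the periods from $T^*$ on contribute $O(1)$ to the expected loss. Propositions 6 and 7, with $j$ now fixed, give
$$\mathbb E\sum_{t\le T}\ell_t\lesssim\eta T+1/\eta.$$

The remaining accounting follows Balseiro et al. (2020) and Lobos et al. (2021). By the definitions of $D$ and $\ell_t$,
$$\mathbb E_tf(z^t;\theta^*,w^t)=D(\lambda^t;\theta^*)+\mathbb E_t\big[(\lambda^t)^\top(\lambda^{t+1}-\lambda^t)/\eta-\ell_t\big].$$
We have $D(\lambda^t;\theta^*)\ge D(\lambda^*;\theta^*)$, and
$$\frac1\eta\sum_{t\le T}(\lambda^t)^\top(\lambda^{t+1}-\lambda^t)=\frac{|\lambda^{T+1}|^2-|\lambda^1|^2-\sum_t|\lambda^{t+1}-\lambda^t|^2}{2\eta}\ge-\frac{R^2}\eta-C\eta T.$$
This proves the revenue bound for the unstopped process.

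On the event $T^*=T+1$, summing the dual update gives, for every $k$ and $t\le T$,
$$t\alpha_kb_k-2R/\eta\le\sum_{s\le t}c_k(z^s,w^s)\le tb_k+2R/\eta.$$
So Step 3 can stop the algorithm only in the last $C/\eta$ periods. Stopping then changes the revenue and each total cost by at most $C/\eta$. The complementary event has probability $O(1/T)$ and contributes $O(1)$ to the regret. Step 3 enforces the upper bounds on every path. Both statements follow. ∎

### 5.4 Proof of Proposition 3

**(a)** Put $v_t=s_t(1+z^t)$, with $v_t=0$ in a skipped period. Revenue minus cost in period $t$ is at most
$$(5/2-o_t)+q^2/2-(v_t-q)^2/2,$$
with equality if the period is not skipped. Expected revenue is therefore at most $T(3+q^2)/2-\frac12\mathbb E\sum_t(v_t-q)^2$.

In hindsight, choose $z^t=qs_t-1-e$, where $e=\frac1T\sum_t(o_t+qs_t)-2$. The total cost is exactly $T$, and the expected revenue is $T(3+q^2)/2-\frac T2\mathbb Ee^2\ge T(3+q^2)/2-1$. Hence
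$$\mathrm{Regret}\ge\tfrac12\,\mathbb E\sum_t(v_t-q)^2-1.$$

Let $J=\sqrt T/16$ and $E=\{\sum_tv_t^2\le J\}$. If $\mathbb P(E)<3/4$ under $q=0$, the regret there is at least $J/8-1$, as claimed.

Otherwise take $q=T^{-1/4}/2$. The observations depend on the parameter only through $qv_t+\xi_t$. The derivative of the square root of the noise density has squared $L^2$-norm $\pi^2/4$. A shift by $qv_t$ therefore has Hellinger affinity at least $1-\pi^2q^2v_t^2/8$ with the unshifted law.

Stop the experiment just before $\sum_tv_t^2$ would exceed $J$. The stopped history determines whether $E$ occurs. By backward induction, its laws under the two parameters have affinity at least $1-\pi^2q^2J/8$. Their total variation distance is thus at most $\pi q\sqrt J/2<1/4$, and $\mathbb P(E)\ge1/2$ under $q$. On $E$ we have $\sum_t(v_t-q)^2\ge Tq^2/2-J=J$. The regret is at least $J/4-1$.

**(b)** Suppose that $\theta_2^t=0$ and $\lambda^t=1$. Then $z^t=-1$, the feature vector is $(1,0)$, and the cost equals $b$. By induction, neither $\theta_2^t$ nor $\lambda^t$ ever changes. The algorithm earns at most $3T/2$, while the hindsight decisions from (a) earn at least $2T-1$ in expectation.

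**(c)** Suppose that $\hat\theta^t<0$ and $\lambda^t=0$. Then $z^t=\theta^t=\chi\hat\theta^t$ for some $\chi\in(0,1]$. The cost is below $b$, so $\lambda^{t+1}=0$. Moreover,
$$V_{t+1}\hat\theta^{t+1}=V_t\hat\theta^t+z^t(z^t+\xi_t)=\hat\theta^t\big(V_t+\chi(z^t+\xi_t)\big)<0,$$
because $V_t\ge L^2>8\ge|z^t+\xi_t|$. By induction every decision is negative, and so is its mean revenue. The constant decision $z=1/2$ is feasible in the benchmark problem with $\gamma=1$ and earns $3T/8$. ∎
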